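\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The smallest fixation probabilities of deleterious mutants for the
Birth-Death and Death-Birth Moran processes on unweighted undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Souza and Neves [arXiv:2003.05462] solved the frequency-dependent Moran
process on the star graph. Their formulae show that, with birth-death (BD)
updating, the star doubles the exponential rate at which fixation against
selection becomes unlikely. We ask how far beyond doubling a connected,
undirected and unweighted graph with $N$ vertices can go. Suppose that the
relative fitness of the mutants, which may depend on their number, stays in a
fixed compact subinterval of $(0,1)$. We prove that the smallest BD fixation
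probability of a single mutant is $N^{-(1/3+o(1))N}$. The decay is
superexponential, and its leading order does not depend on the fitness. With
death-birth (DB) updating, the smallest fixation probability is only
$e^{-\Theta(N)}$. On the extremal BD graphs we also find the logarithmic
asymptotics for all initial configurations, provided the relative fitness tends
uniformly to a positive continuous function of the frequency which equals 1 at
finitely many points. The answer depends only on which type is fitter at each
frequency.
\end{abstract}

\section{Introduction}\label{secintro}

In the Moran process \cite{moran}, individuals of two types A and B compete in a
population of constant size $N$ until one type disappears. Because births and
deaths are random, even the less fit type may take over. The probability of this
accident measures how well a population is protected against deleterious
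mutants. Lieberman, Hauert and Nowak \cite{lieberman} placed the individuals at
the vertices of a graph and showed that the protection depends on the graph.

The best understood irregular graph is the star. Its fixation probabilities
were found by Broom and Rycht\'a\v{r} \cite{broomrychtar} for constant fitness.
Games and other update rules were treated in \cite{hbr} and by de Souza and
Neves \cite{souzaneves}. In the latter paper the relative fitness of A is
asymptotically a function $R$ of the frequency of A in the whole population, and
the birth-death (BD) process is governed by the \textit{fitness potential}
$L(x)=-\int_0^x\log R(t)\,dt$. If the initial frequency tends to $x$, the
fixation probability $\rho$ of A satisfies
\begin{equation}\label{starrate}
\frac{\log\rho}{N}\longrightarrow
-\kappa\Big(\max_{[0,1]}L-\max_{[0,x]}L\Big)\;.
\end{equation}
Here $\kappa=1$ for the complete graph \cite{antal}, and the formulae of
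\cite{souzaneves} give $\kappa=2$ for the star. A single mutant of constant
fitness $r<1$ thus fixates with probability roughly $r^N$ in the first case and
$r^{2N}$ in the second. If the star multiplies the potential by 2, by how much
can another graph multiply it?

The opposite extremal problem for $r<1$ was studied by Goldberg, Lapinskas and
Richerby \cite{glr}. They proved that a uniformly placed mutant has
superpolynomially small BD fixation probability on every large undirected graph.
From below, prescribing a sweep one step at a time, as is done in \cite{diaz},
gives only $N^{-O(N)}$. Deleterious mutants on superstars, which are directed,
are considered in \cite{jamieson}. For \textit{advantageous} mutants the best
undirected graphs are known: the smallest extinction probability of a uniformly
placed mutant has order $N^{-1/3}$, by Goldberg et al.\ \cite{incubators} and,
up to logarithms, Giakkoupis \cite{giakkoupis}. Under death-birth (DB) updating
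such strong amplification is impossible \cite{tkadlec}. These results do not
determine the probability that a whole population is taken over against
selection. We know of no earlier family of unweighted undirected graphs for
which it was shown to decay faster than exponentially.

In this paper we determine how small that probability can be. Let the relative
fitness of A lie at all frequencies in a fixed interval $[a,b]\subset(0,1)$, and
minimize over connected, undirected and unweighted graphs with $N$ vertices. For
a single mutant we will prove that
\begin{equation}\label{main}
\min_G\rho^{\rm BD}_G=N^{-(1/3+o(1))N}
\qquad\textrm{and}\qquad
\min_G\rho^{\rm DB}_G=e^{-\Theta(N)}\;.
\end{equation}
The upper and lower bounds hold for every starting vertex, so the rule for
placing the mutant is irrelevant. We will also obtain the analogue of
(\ref{starrate}) on the extremal BD graphs. Where the star replaces $R$ by
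$R^2$, these graphs replace it by $N^{1/3}$ if $R>1$ and by $N^{-1/3}$ if $R<1$.
This can reverse the outcome of a coexistence game.

In Sect.~\ref{secMoran} we define the two processes. In Sect.~\ref{secGraph} we
construct the extremal graphs and estimate their fixation probabilities
(Theorems \ref{thupper} and \ref{thgames}). In Sect.~\ref{secLower} we prove
lower bounds valid for all graphs, first for DB and then for BD (Theorems
\ref{thDB} and \ref{thBD}). Sect.~\ref{secconc} contains our conclusions.

\section{The Moran process}\label{secMoran}

All graphs are connected, undirected, unweighted and without loops or multiple
edges. The vertex set $V$ has $N$ elements, $d_v$ is the degree of $v$, and
$u\sim v$ means that $u$ and $v$ are neighbors. A \textit{configuration} is the
set $S$ of vertices of type A. When there are $i$ individuals of type A, each of
them has fitness $r_i>0$ and each B has fitness 1.

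In a BD step, an individual is drawn from the population with probability
proportional to fitness, and its offspring replaces a uniformly chosen neighbor.
In a DB step, a uniformly chosen individual dies, and a neighbor drawn with
probability proportional to fitness fills the vacancy. In this case $i$ counts
the surviving As. We write $\rho_G(S)$ for the probability of reaching $V$ from
$S$.

Fixation probabilities do not change if we use continuous time. For DB, each
vertex dies at rate 1. For BD, each edge $uv$ with $u\in S$ and $v\notin S$
causes
\begin{equation}\label{rates}
\textrm{the gain of $v$ at rate }\frac{r_{|S|}}{d_u}\;,\qquad
\textrm{the loss of $u$ at rate }\frac1{d_v}\;.
\end{equation}

We will need the classical formula for a nearest-neighbor Markov chain on
$\{0,\dots,M\}$. If $\omega_j$ is the ratio of the probability of a step down
from $j$ to that of a step up, the chain started at $j$ reaches $M$ before 0
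with probability
\begin{equation}\label{ruin}
\pi_j=\frac{\sum_{i=0}^{j-1}\omega_1\cdots\omega_i}
{\sum_{i=0}^{M-1}\omega_1\cdots\omega_i}\;.
\end{equation}

Throughout the paper $N$ is large and
\[
\ell=\log N\;,\qquad \theta=N^{1/3}\;.
\]
The letter $c$ denotes positive constants which may change from line to line.
These constants, and those implicit in $O(\cdot)$, depend only on the stated
assumptions on the fitnesses, and never on the graph or the configuration.

\section{Fixation probabilities in a layered graph}\label{secGraph}

The updating in this section is BD. Like the amplifiers of
\cite{giakkoupis,incubators}, our graph has a large set of rarely replaced
vertices and a small expanding core, where the fitter type prevails.

The parameters are suggested by the following rough count. Give a typical vertex
one neighbor of degree $D$ in the core and $d$ neighbors of degree about $N$.
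The core imposes its type on the vertex at rate $1/D$, against a rate $d/N$ for
the other neighbors. The vertex contaminates the core at rate $1/d$. It can also
be converted from a core of mutants, before it reproduces, with probability
about $1/D$. The bias against the mutants is therefore at best
$\min\{N/(dD),d,D\}$, which is largest for $d=D=\theta$. To attain this value, a
core taken over by mutants must be recovered quickly. We arrange this by a
sequence of layers with slowly varying degrees.

\subsection{The graph}

Let
\[
k=\lceil\ell^2\rceil,\qquad m=\lfloor N/\ell^3\rfloor,\qquad
D_j=\theta\,(m/\theta)^{j/k}\quad(0\le j\le k)\;,
\]
so that $D_{j+1}/D_j=1+O(1/\ell)$. The core $H$ consists of layers
$H_0,\dots,H_k$ with $m$ vertices each. Its size is $h=(k+1)m\sim N/\ell$.

On $H_j$ we put a graph with all degrees $(1+o(1))D_j$, in which every set of
$s\le m/2$ vertices sends at least $sD_j/4$ edges to the rest of $H_j$. The
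random graph with edge probability $D_j/m$ has these properties with high
probability. Indeed, $D_j\ge\theta$, so Chernoff's inequality controls all
degrees. It also bounds by $e^{-sD_j/16}$ the probability of failure for each of
the at most $m^s$ sets of size $s$. Between $H_j$ and $H_{j+1}$ we put any
regular bipartite graph of degree $\lceil D_j/\ell\rceil$.

The other vertices form a set $W$ of size $\lceil\theta\ell^2\rceil$ and a set
$U$ of size $n=N-h-|W|\sim N$. Each vertex of $U$ is joined to all of $W$, to
one vertex of $H_0$ and to $\lceil\theta\ell^{-7}\rceil$ vertices of $H_k$.
These edges are distributed as evenly as possible over $H_0$ and over $H_k$.
There are no other edges. We call this graph $G_N$. It does not depend on the
fitnesses.

Up to a uniform factor $1+o(1)$, the degrees are $D_j$ in $H_j$, $\theta\ell^2$
in $U$ and $N$ in $W$. For parents of fitness 1 we obtain the following rates.
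\begin{itemize}
\item A vertex of $U$ sends offspring to $H_0$ at rate $\sim1/(\theta\ell^2)$
and to $H_k$ at rate $\sim\ell^{-9}$.
\item A vertex of $H$ receives offspring from $U$ at total rate at most
$2\ell^{-6}$.
\item A vertex of $U$ receives offspring from $H_0$ at rate $\sim1/\theta$ and
from $W\cup H_k$ at total rate $O(\ell^2/\theta^2)$.
\end{itemize}

\subsection{Moving against selection}

Let $X(S)=|S\cap U|$. We show that increasing $X$ against selection costs about
a factor $\theta$ per vertex.

\begin{lemma}\label{lemcross}
Fix $b<1$. Let $N/\ell\le X_-\le X_+\le n-N/\ell$ be integers, and suppose that
$r_{|S|}\le b$ whenever $X_-\le X(S)\le X_+$. From any such $S$, the probability
that $X$ reaches $X_+$ before $X_--1$ is at most
$\theta^{-(X_+-X(S))}e^{O(N\log\ell)}$.
\end{lemma}

\begin{proof}
Write $z=|S\cap H|$ and $y=|S\cap H_0|/m$, and put $g_v=\theta/D_j$ for
$v\in H_j$. Choose $\gamma>0$ with $be^{4\gamma}<1$, let
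$e^\lambda=\theta\ell^{-13}$ and define
\[
\Psi(S)=\lambda X(S)+\gamma\sum_{v\in S\cap H}g_v
+\gamma\,\frac{(z-m/4)_+^2}{2h}\;.
\]
Since $0\le\Psi-\lambda X\le2\gamma h$, the lemma follows by optional stopping
if $e^\Psi$ is a supermartingale while $X_-\le X\le X_+$. We must thus show that
the sum over all transitions of the rate times $e^{\Delta\Psi}-1$ is
nonpositive.

Put $\varphi=(z-m/4)_+/h$ and $w_v=g_v+\varphi\le2$. A change of type at
$v\in H$ changes $\Psi$ by $\pm\gamma w_v+O(1/h)$. The total rate is at most
$N$, so omitting the $O(1/h)$ causes an error $O(\ell)$. We divide the
transitions into three groups.

\textit{Replacements inside $H$.} Along an edge $uv$ of $H$, both $d_u/d_v$ and
$w_u/w_v$ are $1+o(1)$. By (\ref{rates}), an edge with $u\in S$ and $v\notin S$
contributes at most
\[
\frac{b\gamma e^{2\gamma}w_v}{d_u}-\frac{\gamma e^{-2\gamma}w_u}{d_v}
\le-c\,\frac{w_u}{d_v}\;.
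\]
Let $\Gamma$ be the sum of $1/d_v$ over these edges, and let $z_j=|S\cap H_j|$.
The edges inside $H_j$ contribute at least $c\min(z_j,m-z_j)$ to $\Gamma$. By
regularity, those between $H_j$ and $H_{j+1}$ contribute at least
$c|z_j-z_{j+1}|/\ell$. If all $z_j$ lie on the same side of $m/2$, then
$\Gamma\ge c\min(z,h-z)$. Otherwise two consecutive layers lie on opposite
sides, and they alone give $\Gamma\ge cm/\ell$. In either case
$\Gamma\ge c\ell^{-3}\min(z,h-z)$. Moreover, $\varphi>0$ implies
$z\ge ch/\ell^2$. As $g=1$ on $H_0$, this group contributes at most
\begin{equation}\label{group1}
-cm\min(y,1-y)-c\varphi(h-z)\ell^{-5}\;.
\end{equation}

\textit{Offspring sent from $U$ to $H$.} The total rate of such offspring,
weighted by $g$ at the target, is $O(\theta^2\ell^{-2})$. Gains therefore
contribute $O(\theta^2\ell^{-2}+\varphi(h-z)\ell^{-6})$. There are at least
$N/\ell$ individuals of type B in $U$. They send offspring to $H_k$ at total
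rate at least $N\ell^{-10}/2$, of which at most $2(h-z)\ell^{-6}$ falls on
vertices already of type B. This group contributes at most
\begin{equation}\label{group2}
O\big(\theta^2\ell^{-2}+\varphi(h-z)\ell^{-6}\big)-c\varphi N\ell^{-10}\;.
\end{equation}
If $y>1/2$, then $\varphi\ge c\ell^{-2}$. Hence, for all $y$, the sum of
(\ref{group1}), (\ref{group2}) and the error $O(\ell)$ is at most
\begin{equation}\label{group12}
O(\theta^2\ell^{-2})-cyN\ell^{-12}\;.
\end{equation}

\textit{Replacements in $U$.} At most $2yN$ vertices of $U$ have an A as their
neighbor in $H_0$. Gains in $U$ thus have total rate
$O(yN/\theta+N\ell^2/\theta^2)$, and losses have total rate at least
$c(X-2yN)_+/\theta$. Since $X\ge N/\ell$, this group contributes at most
\begin{equation}\label{group3}
O\big(yN\ell^{-13}+\theta^2\ell^{-11}+y\theta^2\big)-c\theta^2\ell^{-1}\;.
\end{equation}

Replacements in $W$ do not change $\Psi$. The sum of (\ref{group12}) and
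(\ref{group3}) is negative for large $N$.
\end{proof}

Suppose now that all $r_i\le b$. Take $X_-=\lceil N/\ell\rceil$ and $X_+=n-X_-$,
and let $\rho^*$ be the largest fixation probability among configurations with
$X=X_-$. A configuration with $X<X_-$ has $O(N/\ell)$ individuals of type A, and
any possible loss is the next transition with probability at least $N^{-2}$. So
the As die out before any gain with probability at least $p=e^{-O(N)}$. To
fixate they must return to $X=X_-$. Lemma \ref{lemcross} then gives
\[
\rho^*\le\theta^{-(X_+-X_-)}e^{O(N\log\ell)}+(1-p)\rho^*\;.
\]
We have $X_+-X_-=N-O(N/\ell)$, and a single mutant must also pass through
$X=X_-$. Solving for $\rho^*$, we obtain our first result.

\begin{theorem}\label{thupper}
Fix $b<1$ and suppose that $r_i\le b$ for all $i$. For every vertex $v$ of
$G_N$,
\[
\log\rho^{\rm BD}_{G_N}(\{v\})\le-\tfrac13N\log N+O(N\log\log N)\;.
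\]
\end{theorem}

\subsection{Arbitrary initial configurations}

Assume in this subsection that
\begin{equation}\label{hypR}
\max_i|r_i-R(i/N)|\longrightarrow0\;,
\end{equation}
where $R$ is positive and continuous on $[0,1]$ and equals 1 at only finitely
many points. This includes every $2\times2$ game with positive pay-offs for
which $R\not\equiv1$. The role of the fitness potential will be played by
\[
\sigma(x)=-\int_0^x\sgn\big(\log R(t)\big)\,dt\;.
\]

We first note that Lemma \ref{lemcross} is sharp. Let $S\neq\emptyset$ and pick
$u\in U$, belonging to $S$ if possible. The set $H\cup W\cup\{u\}$ is connected,
meets $S$ and has $O(N/\ell)$ vertices. Any possible gain is the next transition
with probability at least $cN^{-2}$, so with probability $e^{-O(N)}$ this set is
filled before anything else happens. After that, each remaining B is replaced at
rate at least $c/\theta$ and reproduces at rate 1. Therefore,
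\begin{equation}\label{forced}
\mathbb P(\textrm{the set is filled and $j$ further gains follow, with no loss})
\ge\theta^{-j}e^{-O(N)}\;,
\end{equation}
for any $j$ not exceeding the number of remaining Bs. Both (\ref{forced}) and
Lemma \ref{lemcross} also hold with the types exchanged.

Fix a large integer $M$ and define the \textit{levels}
$\Omega_0=\{\emptyset\}$, $\Omega_M=\{V\}$ and
$\Omega_j=\{S:X(S)=\lfloor jn/M\rfloor\}$ for $0<j<M$. The successive distinct
levels visited form a nearest-neighbor walk. By (\ref{forced}), from any
configuration in an intermediate level, each direction has probability at least
$\theta^{-(1+o(1))N/M}$.

Suppose that $2\le j\le M-2$ and that $R<1$ on $[(j-1)/M,(j+1)/M]$. Since
$|S|/N=X(S)/n+o(1)$, Lemma \ref{lemcross} applies, and the probability of a step
up from $\Omega_j$ is $\theta^{-(1+o(1))N/M}$. If $R>1$ on that interval, the
same holds for a step down. Thus, uniformly over $\Omega_j$, the odds of a step
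down are
\[
\theta^{(\varepsilon_j+o(1))N/M}\;,\qquad\varepsilon_j=-\sgn\log R(j/M)\;,
\]
except for a number of indices $j$ bounded independently of $M$. At those
indices the odds lie between $\theta^{-(1+o(1))N/M}$ and
$\theta^{(1+o(1))N/M}$.

The walk need not be Markovian. However, (\ref{ruin}) is increasing in $j$.
Evaluated with the smallest odds at each level it gives a supermartingale, and
with the largest odds a submartingale. The fixation probability lies between
these two values. Estimating each sum in (\ref{ruin}) by its largest term, we
get, for $S\in\Omega_j$ and $j\ge1$,
\[
\frac{\log\rho_{G_N}(S)}{N\log\theta}
=\max_{[0,j/M]}\sigma-\max_{[0,1]}\sigma+O(1/M)+o(1)\;.
\]
Any other nonempty configuration lies between two consecutive levels. It must
visit one of them, and by (\ref{forced}) it visits the upper one with
probability at least $\theta^{-(1+o(1))N/M}$. Letting $N\to\infty$ and then
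$M\to\infty$, we have proved the following.

\begin{theorem}\label{thgames}
Assume (\ref{hypR}), with $R$ positive, continuous and equal to 1 at finitely
many points. If $S_N\ne\emptyset$ and $|S_N|/N\to x$, then
\[
\frac{\log\rho^{\rm BD}_{G_N}(S_N)}{N\log N}\longrightarrow
-\frac13\Big(\max_{[0,1]}\sigma-\max_{[0,x]}\sigma\Big)\;.
\]
\end{theorem}

As an illustration, consider a coexistence game, with $R>1$ on $[0,\bar x)$ and
$R<1$ on $(\bar x,1]$, and let $0<x<1$. Then $\sigma(1)=1-2\bar x$. Applying the
theorem to each type, we see that the type which is in the majority at the
equilibrium $\bar x$ fixates with probability tending to 1. On the star and on
the complete graph, the winner is decided instead by the sign of $L(1)$. For the
pay-off matrix
\[
\begin{pmatrix}1&20\\10&10\end{pmatrix}
\]
we have $R(t)=2-1.9\,t$, $\bar x=10/19$ and $L(1)\approx0.149$. With probability
tending to 1, B wins on the star and on the complete graph, and A wins on $G_N$.

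\section{Lower bounds for all graphs}\label{secLower}

Now $G$ is arbitrary, and we assume only that $r_i\ge a$ for all $i$, with
$a\in(0,1]$ fixed. For $u\sim v$, let $q(u,v)=1/d_u$ in the BD case and
$q(u,v)=1/d_v$ in the DB case. For each ordered pair of neighbors, take
independent Poisson processes on $\mathbb R$ of \textit{A-arrows} $u\to v$, with
rate $aq(u,v)$, and of \textit{B-arrows} $u\to v$, with rate $q(u,v)/a$. In the
\textit{arrow process}, an A-arrow turns $v$ into an A if $u$ is an A, and a
B-arrow turns $v$ into a B if $u$ is a B.

In the same configuration, each gain rate of the Moran process is at least that
of the arrow process, and each loss rate is at most that of the arrow process.
For BD this follows from (\ref{rates}). For DB, if a fraction $x$ of the
neighbors is of type A and $r\ge a$, it follows from
\[
\frac{rx}{rx+1-x}\ge ax\;,\qquad\frac{1-x}{rx+1-x}\le\frac{1-x}a\;.
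\]
The rates of the arrow process are monotone in the configuration. The basic
coupling \cite[Ch.~III]{liggett} therefore keeps its set of As inside that of
the Moran process. It suffices to bound the fixation probability of the arrow
process started from a single vertex $o$. Let $\tau(v)$ be the distance from $o$
to $v$.

Call an event \textit{favorable} if it is preserved by adding A-arrows and by
deleting B-arrows. The Harris--FKG inequality for Poisson processes
\cite[Theorem 20.4]{lastpenrose} gives, for favorable events,
\begin{equation}\label{harris}
\mathbb P(E_1\cap\dots\cap E_j)\ge\mathbb P(E_1)\cdots\mathbb P(E_j)\;.
\end{equation}
We will list favorable events which together force fixation, and multiply their
probabilities. A vertex is \textit{held} on a time interval if no B-arrow points
to it in that interval.

\subsection{DB case}

Here holding a vertex for a time $t$ has probability $e^{-t/a}$. We schedule the
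gains by randomly shifted distances, a device borrowed from graph decomposition
\cite{linialsaks,mpx}. Let $\xi_v$, $v\ne o$, be independent integers with
$\mathbb P(\xi_v\ge j)=2^{-j}$ for $j\ge0$. Put
\[
s_v=\tau(v)-\xi_v\quad(v\neq o)\;,\qquad s_o=\min_{v\ne o}s_v-1\;.
\]
For the moment regard the $\xi_v$ as fixed. Start the process at time $s_o$, and
require every vertex $v$ to be held on $[s_v,\tau(v)+1]$. This has probability
$\exp(-O(N+\sum_v\xi_v))$.

Fix $v\ne o$ and a shortest path $v=v_0,v_1,\dots$ to $o$. Call a vertex $z$
\textit{early} if $s_z\le s_v-1$, and let $n_j$ be the number of early neighbors
of $v_j$. Let $k$ be the first index with $n_k\ge1$. The vertex $o$ is early,
and so is $v_{j+1}$ if $j\ge\xi_v$. Hence $k\le k_v:=\min(\xi_v,\tau(v)-1)$.

Divide $[s_v-1,s_v]$ into $k+1$ equal parts. Let $E_v$ be the event that
$v_0,\dots,v_k$ are held on the whole interval and that the successive parts
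contain A-arrows from some early vertex to $v_k$, from $v_k$ to $v_{k-1}$, and
so on down to $v_0$. Then
\begin{equation}\label{costDB}
-\log\mathbb P(E_v)\le\sum_{j=0}^{k_v}
\log\frac{(\xi_v+1)\,d_{v_j}}{c\max(1,n_j)}\;,
\end{equation}
where $c\le1$, so that the added terms with $j>k$ are nonnegative.

If all these events occur, each $v$ is of type A at all times from $s_v$ on. To
see this, consider the first failure. It does not occur at time $s_v$, because
of $E_v$. It does not occur while $v$ is held. And after time $\tau(v)+1$, every
neighbor $u$ of $v$ has passed its time $s_u$ and is an A.

We now average over the shifts. Given $\xi_v$, a neighbor $z\notin\{v,o\}$ of
$v_j$ is early whenever $\xi_z\ge\xi_v+2$. So $n_j$ dominates a binomial
variable $\beta$ with parameters $d_{v_j}-1$ and $p=2^{-\xi_v-2}$, and
\[
\mathbb E\Big[\frac{d_{v_j}}{\max(1,n_j)}\,\Big|\,\xi_v\Big]
\le2d_{v_j}\,\mathbb E\frac1{1+\beta}\le\frac2p\;.
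\]
By Jensen's inequality, the right side of (\ref{costDB}) has conditional mean
$O((1+\xi_v)^2)$, and hence mean $O(1)$. For some choice of the shifts, the
product of the probabilities of all our events is therefore $e^{-O(N)}$, and
(\ref{harris}) applies.

In the other direction, consider the complete graph. The odds in (\ref{ruin})
are $\omega_i=F_i/(r_iF_{i-1})$, with $F_i=ir_i+N-1-i$ and $F_0=N-1$. Their
product telescopes, and $\pi_1\le r_1\cdots r_{N-2}$. This proves the DB half of
(\ref{main}).

\begin{theorem}\label{thDB}
For each $a>0$ there is $c>0$ such that, if all $r_i\ge a$, then
$\rho^{\rm DB}_G(S)\ge c^N$ for every connected undirected unweighted graph $G$
with $N$ vertices and every $S\ne\emptyset$. If all $r_i\le b<1$, a single
mutant on the complete graph fixates with probability at most $b^{N-2}$.
\end{theorem}

\subsection{BD case}

Our aim is to spend on average a factor $\theta^{-1}$ per vertex. Let
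\[
T_v=\sum_{u\sim v}\frac1{d_u}\;,\qquad
Qx(v)=\frac1{1+T_v}\sum_{u\sim v}\frac{x(u)}{d_u}
\quad\textrm{for }x:V\to[0,\infty)\;.
\]
The number $T_v$ is the temperature of \cite{lieberman}, and $\sum_vT_v=N$.
Holding $v$ for a time $t$ has probability $e^{-tT_v/a}$. Holding every vertex
for a time $t$ thus has probability $e^{-tN/a}$. We set
\[
K=\lceil\sqrt\ell\,\rceil\;,\qquad\delta=\ell^{-2}\;,
\]
and write $x\gtrsim y$ for $x\ge e^{-O(K)}y$. This notation absorbs fixed powers
of $\delta$.

At real time $t$, the \textit{local time} of $v$ is $t-\tau(v)$. From now on,
times attached to a vertex are local unless they are called real. The clocks of
neighbors differ by at most 1.

\subsubsection*{Two ways of transmitting type A}

An \textit{open path} of length $k$ from $Z\subset V$ to $v$, ending at real
time $t$, is a walk $v_0\in Z,v_1,\dots,v_k=v$ with real times
$t_1<\dots<t_{k+1}=t$ such that, for $1\le j\le k$, there is an A-arrow
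$v_{j-1}\to v_j$ at time $t_j$, the vertex $v_j$ is held from $t_j$ to
$t_{j+1}$, and $t_{j+1}-t_j\le1$. If such a path ends at local time $s$, and all
vertices of $Z$ are of type A on $[s-2k,s+k]$, then $v$ is of type A at time
$s$.

\begin{lemma}\label{lemrelay}
The existence of an open path of length $k$ from $Z$ to $v$, ending at a given
time, is favorable and has probability at least $(a^2/2)^k\,Q^k\one_Z(v)$.
\end{lemma}

\begin{proof}
The event is clearly favorable. Arrows point to $v$ at total rate
$\mu=(a+1/a)T_v$. The last one before the given time is an A-arrow from $u$, and
is at most one time unit old, with probability
\[
\frac a{d_u}\,\frac{1-e^{-\mu}}\mu\ge\frac a{d_u(1+\mu)}
\ge\frac{a^2}{2d_u(1+T_v)}\;.
\]
These events are disjoint for different $u$. Conditioning on that last arrow
does not change the law of the earlier arrows. Induction on $k$ completes the
proof.
\end{proof}

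The next lemma plants type A wherever we wish, at a polynomial price per target.
The clustering of vertices of large degree in its proof is familiar from the
approximation of graph distances \cite{aingworth}.

\begin{lemma}\label{lemseed}
For every $Z\subset V$ and $s\in\mathbb R$ there is a favorable event, of
probability at least $\exp(-O(N\log\ell+|Z|\ell))$, on which the following
holds: if $o$ is of type A at time $s$, then every $z\in Z$ is of type A at its
local time $s$.
\end{lemma}

\begin{proof}
We may take $s=0$. Call a vertex \textit{heavy} if its degree exceeds $\ell$.
Let $Y$ be a maximal set of heavy vertices at mutual distances at least 3. Their
neighborhoods are disjoint, so $|Y|\le N/\ell$. Every heavy vertex is within
distance 2 of $Y$.

Fix a tree of shortest paths from $o$. A \textit{tree arrow} into $v$ is an
A-arrow from its parent in the real interval $(\tau(v)-1,\tau(v))$. We require
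all vertices to be held on $[-10,10]$, and we require a tree arrow into every
vertex whose parent is not heavy. This has probability $e^{-O(N\log\ell)}$.

For $z\in Z\cup Y$, let $z=z_0,z_1,\dots$ be the tree path to $o$. We require
tree arrows into $z_0$ and $z_1$, when these exist and differ from $o$. If some
$z_j$ with $j\ge3$ is heavy, take the first such $j$ and a vertex $y\in Y$
within distance 2 of $z_j$. There is a walk of at most five steps from $y$
through $z_j$ to $z_{j-3}$. We require A-arrows along this walk in successive
fifths of the real interval $(\tau(z_j)+2,\tau(z_j)+3)$. The requirements for
each $z$ have probability at least $(c/N)^7$, so (\ref{harris}) gives the stated
bound.

We prove by induction on $\tau(z)$ that each $z\in Z\cup Y$ is an A at local
time 0. If there is no such $j$, tree arrows carry type A from $o$ to $z$.
Otherwise $\tau(y)\le\tau(z_j)+2<\tau(z)$. By induction and holding, $y$ is an A
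throughout the real interval used by the walk. All vertices of the walk are held
during that interval, so $z_{j-3}$ is an A at local time 0. Tree arrows lead
from there to $z$.
\end{proof}

We refer to this event as \textit{seeding} $Z$ at time $s$. Some vertex has
temperature at most 1. By seeding it and then restarting the process, we may
assume that $T_o\le1$, at the price of a factor $e^{-O(N\log\ell)}$.

Seeds will be chosen by the following \textit{sampling principle}. Suppose that
at most $N$ nonnegative weight functions are given on a set $X\subset V$, and
that no single weight exceeds $\delta^2$ times the total of its function. Then
some subset of $X$ of size at most $2\delta N$ carries at least a fraction
$\delta/2$ of every total. In fact, keep each element independently with
probability $\delta$. By Chernoff's inequality a given total fails with
probability at most $e^{-\ell^2/8}$, and by Markov's inequality the size fails
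with probability at most $1/2$.

\subsubsection*{Slow units and their seeds}

Call $v$ \textit{low} if $d_v\le\theta$ and \textit{high} otherwise. Passing
type A from a low vertex to a neighbor is within our budget. The difficulty is
to enter the following sets. A \textit{unit} is either a component with at most
$K$ vertices of the subgraph induced by the low vertices, or a single high
vertex with no low neighbor. All outside neighbors of a unit $C$ are high. Put
\[
T_C=\sum_{u\in C}\ \sum_{v\sim u,\ v\notin C}\frac1{d_v}\ \ge\ \frac1N\;.
\]
The unit is \textit{slow} if $T_C\le\delta^{-3}/\theta$, and \textit{fast}
otherwise. The \textit{scale} $t_C$ of a slow unit is the largest integer power
of $e^K$ not exceeding $1/T_C$. There are at most $K+1$ scales, and
\begin{equation}\label{scales}
N\ge\frac1{T_C}\ge t_C\gtrsim\frac1{T_C}\gtrsim\theta\;,\qquad
\sum_{v\in C}T_v\le|C|+T_C\le2|C|\;.
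\end{equation}

In each slow unit we choose an \textit{entrance} $u_C$. If possible, we take a
vertex of degree greater than $\delta^{-4}$, and call $C$ of the first kind.
Otherwise $C$ is of the second kind, and we take a vertex $u_C$ with a neighbor
$v_C$ outside $C$.

\begin{lemma}\label{lementry}
Every family of slow units has a subfamily with $O(\delta N)$ members, whose
union $Z$ has the following property. For every other member $C$ there is
$k\in\{2,4\}$ with $Q^k\one_Z(u_C)\gtrsim d_{u_C}/N$.
\end{lemma}

\begin{proof}
Let $X$ be any set of vertices with $d_u>\delta^{-4}$ and $T_u\le\delta^{-2}$.
We claim that it has subsets $X_0$ and $X_1$, with $|X_0|\le4\delta^2N$ and
$|X_1|\le2\delta N$, such that
\begin{equation}\label{twostep}
Q^2\one_{X_1}(u)\gtrsim d_u/N\qquad(u\in X\setminus X_0)\;.
\end{equation}
Let each $u\in X$ divide a unit mass equally among its neighbors. Call $w$
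\textit{rich} if it receives at least $\delta^2(1+T_w)$. The other vertices
receive at most $2\delta^2N$ in total. Let $X_0$ consist of the $u\in X$ for
which fewer than half the neighbors are rich. Then $|X_0|\le4\delta^2N$. Each
contribution to a rich vertex is at most $\delta^4$, so the sampling principle
gives a set $X_1$ with $Q\one_{X_1}(w)\ge\delta^3/2$ for all rich $w$. For
$u\in X\setminus X_0$ we get $Q^2\one_{X_1}(u)\ge\delta^3d_u/(4N(1+T_u))$, which
is (\ref{twostep}).

For units of the first kind, apply the claim to the set of their entrances, and
select the units whose entrance is in $X_0\cup X_1$.

For units of the second kind we have $d_{u_C}\le\delta^{-4}$, so it is enough to
obtain $Q^k\one_Z(u_C)\gtrsim1/N$. Let $m_v$ be the number of such units in the
family with $v_C=v$. If $m_v<\delta(1+T_v)$, select all these units. This
selects at most $2\delta N$ units in total. The remaining vertices $v$ satisfy
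$m_v\ge\delta(1+T_v)$ and fall into two cases.

If $m_v\ge1/\delta$, select $\lceil\delta m_v\rceil\le2\delta m_v$ of the units
with $v_C=v$. Then $Q\one_Z(v)\ge\delta^6$, and so $Q^2\one_Z(u_C)\gtrsim1/N$
whenever $v_C=v$.

The vertices with $m_v<1/\delta$ have $T_v<\delta^{-2}$ and $d_v>\theta$. Apply
the claim to the set $X$ of these vertices. Select all units with $v_C\in X_0$,
of which there are at most $4\delta N$, and one unit with $v_C=v$ for each
$v\in X_1$. Then $Q\one_Z\gtrsim\one_{X_1}$. For $v_C\in X\setminus X_0$,
(\ref{twostep}) gives $Q^3\one_Z(v_C)\gtrsim d_{v_C}/N$, and therefore
$Q^4\one_Z(u_C)\gtrsim1/N$.
\end{proof}

This estimate will suffice except for \textit{lone} vertices, by which we mean
low vertices forming a slow unit by themselves. For each high vertex $v$ with a
lone neighbor, choose a lone neighbor $f(v)$ of the largest scale. The chosen
vertices are the \textit{leaders}. To each leader $u$ assign one
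\textit{partner} $v$ with $f(v)=u$. Different leaders have different partners,
and partners belong to no unit. A leader may cost more than its share, but its
partner will make up the difference. The other lone vertices are reached with
the help of the leaders.

\begin{lemma}\label{lemlone}
Let $X$ be the set of lone vertices of scale $t$. There is $X'\subset X$ with
$|X'|=O(\delta N)$ such that, if $Z'$ consists of $X'$ and all leaders of scale
at least $t$, then $Q^2\one_{Z'}(u)\gtrsim T_u/\theta$ for all
$u\in X\setminus X'$.
\end{lemma}

\begin{proof}
This time let $u\in X$ give mass $1/(d_vT_u)$ to each neighbor $v$. These masses
add up to 1. Let $m_v$ be the mass received by $v$, and call $v$ rich if
$m_v\ge\delta(1+T_v)$. At most $4\delta N$ vertices of $X$ give less than half
their mass to rich vertices. Put them in $X'$. For every rich $v$, also put in
$X'$ some $\lfloor\delta m_v\rfloor$ of its neighbors in $X$. This adds at most
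$\delta N$ vertices.

For a rich $v$ we have $f(v)\in Z'$. So $v$ has at least
$\max(1,\lfloor\delta m_v\rfloor)\ge\delta m_v/2$ neighbors in $Z'$, all low,
and $Q\one_{Z'}(v)\ge\delta^2/(2\theta)$. For $u\in X\setminus X'$ it follows
that $Q^2\one_{Z'}(u)\ge\delta^2T_u/(4\theta(1+T_u))$.
\end{proof}

\subsubsection*{Converting the slow units}

Start the process at real time $-8N$ and hold $o$ on $[-8N,0]$. This has
probability $e^{-O(N)}$, because $T_o\le1$. We also \textit{seal} each slow unit
$C$: we forbid B-arrows from outside $C$ to any $v\in C$ at local times in
$[-8t_C,2t_C]$. This has probability at least $e^{-10/a}$ per unit.

The clocks in a unit differ by less than $K$, and $t_C$ is much larger than $K$.
Suppose that all vertices of a sealed unit are of type A on a common interval of
local times of length $2K$, contained in $[-7t_C,0]$. Then at some real time the
whole unit is of type A. Internal B-arrows have no effect from then on, so every
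vertex of $C$ remains an A up to local time $t_C$.

Fix a spanning tree of $C$ rooted at $u_C$. A \textit{trial} for $C$ at time
$s$, with source $Z$ and length $k\le4$, succeeds if
\begin{itemize}
\item an open path of length $k$ from $Z$ to $u_C$ ends at time $s$;
\item for each vertex of depth $j\ge1$ in the tree, an open path of length 1
from its parent ends there at time $s+2j$;
\item all vertices of $C$ are held on $[s,s+4K]$.
\end{itemize}
If the source is of type A on $[s-8,s+4]$, a successful trial makes all of $C$
of type A on $[s+2K,s+4K]$. Let $\Pi_C$ be the product, over
$v\in C\setminus\{u_C\}$, of the degree of the parent of $v$. By Lemma
\ref{lemrelay}, (\ref{harris}) and (\ref{scales}), a trial succeeds with
probability at least $e^{-O(K|C|)}Q^k\one_Z(u_C)/\Pi_C$.

Trials for $C$ at times $10K$ apart use disjoint real intervals and are
independent. Hence the favorable event that some trial succeeds inside a given
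interval of length $t_C$ has probability at least
\begin{equation}\label{trials}
e^{-O(K|C|)}\min\Big\{1,\ \frac{t_C\,Q^k\one_Z(u_C)}{\Pi_C}\Big\}\;.
\end{equation}

For each scale $t$, apply Lemma \ref{lementry} to the family of slow units of
that scale, obtaining $Z$. Apply also Lemma \ref{lemlone}, obtaining $X'$ and
$Z'$. We impose three requirements.

\begin{enumerate}
\item Seed $Z\cup X'$ at time $-7t$, and hold its vertices on $[-7t,-7t+4K]$.
This set is a union of sealed units, so it is of type A on $[-6t,t]$.

\item For each unseeded unit of scale $t$, other than lone vertices which are
not leaders, require a successful trial inside $[-5t,-4t]$. Its source is $Z$,
and its length is given by Lemma \ref{lementry}. The unit is then of type A on
$[-4t,t]$. With $u=u_C$ we have $t\,Q^k\one_Z(u)\gtrsim d_u\theta^{-2}$, and
$\Pi_C\le d_u\theta^{|C|-2}$ if $|C|\ge2$. Up to a factor $e^{-O(K|C|)}$,
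(\ref{trials}) is therefore at least
\begin{equation}\label{costs}
\begin{cases}
\theta^{-1}&\textrm{if $C$ is a high vertex,}\\
\theta^{-|C|}&\textrm{if }|C|\ge2,\\
d_u\theta^{-2}&\textrm{if $C=\{u\}$ and $u$ is a leader.}
\end{cases}
\end{equation}

\item For each remaining lone vertex $u$ of scale $t$, require a successful
trial of length 2 inside $[-3t,-2t]$, with source $Z'$. By the first two
requirements at all scales $t'\ge t$, this source is of type A on $[-4t,t]$. By
Lemma \ref{lemlone}, (\ref{scales}) and (\ref{trials}), the probability is
$\gtrsim\theta^{-1}$.
\end{enumerate}
On these events, all vertices in slow units are of type A on $[0,10K]$.

\subsubsection*{Converting the other vertices}

Each fast unit has a vertex $u$ for which the sum of $1/d_v$ over its high
neighbors is at least $\delta^{-3}/(K\theta)\ge\delta^{-2}/\theta$. Take it as
the entrance of the unit. Each term of the sum is less than $1/\theta$. The
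sampling principle thus gives a set $Z_1$, of size at most $2\delta N$, with
$Q\one_{Z_1}(u)\ge1/(\theta(1+T_u))$ for all these entrances.

In each component of low vertices with more than $K$ elements, choose a maximal
set of vertices at mutual distances greater than $2K$, measured within the
component. Let $Z_2$ be the union of these sets. The balls of radius $K$ around
its points are disjoint and have more than $K$ elements each, so $|Z_2|\le N/K$.

Seed $Z_1\cup Z_2$ at time 0, and hold all vertices on $[0,10K]$. Give depth 0
to $Z_2$ and to the vertices of slow units, and depth 1 to the entrances of fast
units. Every other low vertex is connected to one of these within its component,
and every other high vertex has a low neighbor. We can therefore give each
remaining vertex a depth at most $2K+1$ and a \textit{low} neighbor of smaller
depth as its parent. As the parent of a partner we take its leader.

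For each vertex $v$ of depth $j\ge1$, require an open path of length 1 ending at
$v$ at time $2j$. It starts from $Z_1$ if $v$ is the entrance of a fast unit,
and from the parent of $v$ otherwise. By Lemma \ref{lemrelay}, this has
probability at least
\begin{equation}\label{lastcosts}
\frac c{d_u(1+T_v)}\quad\textrm{if $v$ is the partner of $u$}\;,\qquad
\frac c{\theta(1+T_v)}\quad\textrm{in all cases}\;.
\end{equation}

By induction on the depth, all vertices are now of type A on $[4K+2,10K]$. None
of them becomes a B afterwards. Indeed, the first to do so in real time would
need a neighbor of type B whose local time exceeds $10K-1$, and that neighbor
would have done so earlier. Our events thus force fixation.

It remains to multiply their probabilities. Lemma \ref{lemseed} was used $O(K)$
times, for a total of $O(K^2\delta N+N/K)$ seeds. This contributes
$\exp(-O(NK\log\ell))$. The holding and sealing events, the factors hidden in
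$\gtrsim$ and in (\ref{trials}), and the product of the factors $c/(1+T_v)$
contribute together $e^{-O(NK)}$. By (\ref{costs}) and (\ref{lastcosts}), a
leader $u$ and its partner jointly contribute at least
$d_u\theta^{-2}\cdot d_u^{-1}=\theta^{-2}$. The other vertices contribute at
least $\theta^{-1}$ per vertex. By (\ref{harris}), we have proved the following.

\begin{theorem}\label{thBD}
Fix $a>0$ and suppose that $r_i\ge a$ for all $i$. For every connected
undirected unweighted graph $G$ with $N$ vertices and every $S\neq\emptyset$,
\[
\log\rho^{\rm BD}_G(S)\ge
-\tfrac13N\log N-O\big(N\sqrt{\log N}\,\log\log N\big)\;.
\]
\end{theorem}

Theorems \ref{thupper} and \ref{thBD} give the BD half of (\ref{main}).

\section{Conclusions}\label{secconc}

Under BD updating, the doubling of the fitness potential on the star
\cite{souzaneves} is far from the limit for unweighted undirected graphs. At the
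logarithmic scale, a suitable graph makes a mutant with any fixed disadvantage
as unlikely to fixate as a mutant of fitness $N^{-1/3}$ in an unstructured
population, and no graph improves the exponent $1/3$. Under DB updating, no such
graph produces more than exponential decay. The order of the two draws thus
decides whether superexponential protection is possible.

Our results are asymptotic, with the fitness bounds fixed. The graphs $G_N$ were
chosen for ease of proof, and our estimates for them require very large $N$. We
have not determined the second-order term for BD, which is where the value of
the fitness must appear, nor the best exponential rate for DB.

\end{document}
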